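# Conclusive Solutions of the Homogeneous Self-Dual Embedding via Cushioned Halpern PDHG

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Tang proved that restarted reflected Halpern PDHG, applied to a box-cone homogeneous self-dual embedding of a linear program (LP), converges to a nonzero solution at a linear rate set by a sharpness constant $\gamma_P$. We show that this limit may be neither an optimal solution nor an infeasibility certificate, and we modify the method so that it is always one of the two. The modified method is matrix-free and needs no knowledge of $\gamma_P$. On every LP and from every starting point, it converges to a strictly complementary solution. Up to factors that depend only on the scaling of the data, it identifies the Goldman–Tucker partition in $\widetilde O(\gamma_P^{-2})$ iterations. It then converges at an accelerated rate governed by a single singular value, which is never worse than the rate of Lu and Tang and can be arbitrarily better. A second variant reaches a conclusive solution with an additive overhead that we prove optimal among methods that access the problem only through the proximal operator. This overhead vanishes when $\gamma_P$ comes from a Hoffman constant valid for all right-hand sides.

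## 1 Introduction

An LP solver should return either an optimal primal-dual pair or a certificate that none exists. A homogeneous self-dual (HSD) embedding places both outcomes in one conic system. A solution with scale $\tau>0$ gives an optimal pair, and a solution with gap variable $\kappa>0$ gives a certificate. We call a solution *conclusive* if $\tau+\kappa>0$. Interior-point methods find such solutions because they converge to strictly complementary ones [2].

Lu and Tang [1] recently built a GPU solver, H-PDLP, by applying a generalized primal-dual hybrid gradient (PDHG) operator to an HSD embedding. Their main theorem says that the restarted reflected Halpern iteration gains a factor $e$ every $\lceil e/\gamma_P\rceil$ steps and that, suitably initialized, it has a nonzero limit. They note that a nonzero limit need not be conclusive, and they leave a two-stage analysis open.

Three obstacles stand between that theorem and a guarantee for solving the LP. (1) Inconclusive limits do occur under the prescribed initialization (Example 1). (2) The obvious remedy, a fixed normalization such as $\tau\ge1$, can square the error-bound constant that controls the rate (Example 2). (3) Existing two-stage analyses of PDHG depend on how close the limit is to degeneracy, and the algorithm does not control this quantity.

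Our contributions are as follows.

1. We add a one-sided quadratic penalty, called a *cushion*, along the boundary of each box cone. The resulting monotone inclusion is solvable for every LP, and all of its solutions are strictly complementary HSD solutions (Proposition 2). Its PDHG step still reduces to two scalar root-finding problems.

2. We use self-duality to show that the error bound of [1] already forces a strictly complementary solution with a quantified margin (Proposition 1). No separate nondegeneracy parameter is needed.

3. We prove that a restarted Halpern method with a slowly shrinking cushion converges to a strictly complementary solution (Theorem 1). Started at the origin, it attains a normalized margin within a factor four of the best possible. It comes within $\varepsilon$ of an optimal pair or a certificate in
$$O\!\left(\frac{\chi^2}{\gamma_P^2}\log\frac{k\chi}{\gamma_P}+(1+C_\star)\log\frac1\varepsilon\right)$$
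iterations. Here $k$ counts the inequalities, $\chi$ is an explicit scaling constant, and $C_\star<1/\gamma_P$ is an inverse singular value.

4. If only a conclusive solution is wanted, a variant with two parallel runs keeps the iteration bound of [1] in each run, up to an additive term independent of $\varepsilon$ (Theorem 2). This term is zero when the Hoffman constant in [1] is uniform over right-hand sides. In general, it is optimal up to an absolute constant in the proximal-operator model (Theorem 3).

As in the theory of [1], step sizes are fixed and operators are evaluated exactly. We report no numerical experiments.

### 1.1 Related literature

**Splitting methods for homogeneous embeddings.** The analyses of SCS [3], of its extensions [4, 5], and of H-PDLP [1] exclude convergence to the origin, but not to a nonzero solution with $\tau=\kappa=0$. ABIP [6] follows the central path of the embedding with a decreasing barrier weight and solves linear systems along the way. Our shrinking cushion is a homotopy of a similar kind, but each of its subproblems has only exact HSD solutions.

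**Restarts, identification, and infeasibility detection.** Restarts give linear convergence under sharpness [7], and PDHG applied directly to the LP yields certificates asymptotically [8]. Lu and Yang [9] proved accelerated two-stage and infeasibility-detection rates for restarted Halpern PDHG. We borrow their residual-based restarts and their distance-monotonicity argument. Liu, Lu, and Ge [10] proved that unrestarted PDHG identifies the full active set of its limit and then has an unaccelerated singular-value rate. In [9, 10], the identification time depends on the margin of the limit, and the identified partition need not be the Goldman–Tucker partition. Bounds in terms of circuit imbalances [11] use different parameters, and we claim no comparison with them.

**Strict complementarity and Hoffman constants.** Strictly complementary solutions exist by Tucker's theorem [12]. Finding them by requiring unit slacks in a homogeneous system is a classical idea [13]. Rescaling algorithms find them with logarithmic dependence on the margin, at the price of maintaining projection or rescaling matrices [14, 15]. Ding and Yang [16] give a log-det PDHG for semidefinite programs that converges linearly to a strictly complementary KKT point when one exists. Selecting a strictly complementary limit is therefore not new in itself. What we add is an explicit complexity bound in terms of the constant of [1], valid for LPs of every status, together with a margin guarantee and a lower bound. Peña [17] bounds homogeneous Hoffman constants from above using the Goldman–Tucker partition. Proposition 1 runs in the opposite direction and relies on the standard dual form of an error bound; see [18] for duality of Hoffman constants.

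## 2 Preliminaries

This section fixes notation (Section 2.1), recalls the embedding (Section 2.2), and states the result that we improve (Section 2.3).

### 2.1 Notation

We write $v^+$ and $v^-$ for positive and negative parts, and $\mathbf 1$ for the all-ones vector. For $P\succ0$, let $\|z\|_P=(z^\top Pz)^{1/2}$, with associated distance $\operatorname{dist}_P$ and projection $\Pi^P$. A closed convex set $\mathcal C$ has indicator $\iota_{\mathcal C}$ and normal cone $N_{\mathcal C}$. Terms and inequalities that involve an infinite bound are always omitted.

### 2.2 Linear programming and the box-cone embedding

We consider
$$\min\ c^\top x\quad\text{subject to}\quad \ell_c\le Ax\le u_c,\qquad \ell_v\le x\le u_v,\tag{1}$$
where $\ell_c\le u_c$, $\ell_v\le u_v$, and bounds may be infinite. The box cone $\mathcal K[\ell,u]$ consists of all $(\tau,x)$ with
$$\tau\ge0,\qquad x_j-\ell_j\tau\ge0,\qquad u_j\tau-x_j\ge0\quad\text{for all }j.\tag{2}$$
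Its dual cone is $\{(\alpha,y):\alpha\ge p(-y;\ell,u)\}$, where $p(y;\ell,u)=\sup_{\ell\le x\le u}y^\top x$ [1, Lemma 1]. Let $\mathcal K_v=\mathcal K[\ell_v,u_v]$ and $\mathcal K_c=\mathcal K[\ell_c,u_c]$. Write $z=(z_v,z_c)$ with $z_v=(\tau,x)$ and $z_c=(\alpha,y)$, and set
$$J=\begin{bmatrix}0&-c^\top\\c&0\end{bmatrix},\quad B=\begin{bmatrix}1&0\\0&A\end{bmatrix},\quad Q=\begin{bmatrix}J&-B^\top\\B&0\end{bmatrix},\quad \mathcal K=\mathcal K_v\times\mathcal K_c^*.$$
The matrix $Q$ is skew-symmetric, and the HSD solution set is the cone
$$\mathcal Z^\star=\{z\in\mathcal K: Qz\in\mathcal K^*\}.$$
For $z\in\mathcal Z^\star$, put $r=c\tau-A^\top y$ and $\kappa=-c^\top x-p(-y;\ell_c,u_c)-p(-r;\ell_v,u_v)$. By [1, Proposition 1], $\tau,\kappa\ge0$ and $\tau\kappa=0$. If $\tau>0$, then $(x,y,r)/\tau$ is primal-dual optimal. If $\kappa>0$, then $(y,r)$ certifies primal infeasibility or $x$ certifies dual infeasibility.

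### 2.3 Generalized PDHG and the restarted reflected Halpern iteration

Fix step sizes $\mu,\eta,\sigma>0$ with $\mu\sigma<1$ and $\eta\sigma\|A\|_2^2<1$. Then
$$P=\begin{bmatrix}M&-B^\top\\-B&\sigma^{-1}I\end{bmatrix}\succ0,\qquad M=\operatorname{diag}(\mu^{-1},\eta^{-1}I).$$
The operator of [1] is $T=(P+Q+N_{\mathcal K})^{-1}P$. By Hoffman's theorem [19], there is $C_P>0$ such that
$$\operatorname{dist}_P(w,\mathcal Z^\star)\le C_P\operatorname{dist}_{P^{-1}}(Qw,\mathcal K^*)\qquad\text{for all }w\in\mathcal K.\tag{3}$$
Throughout, $C_P$ is any constant satisfying (3), and $\gamma_P=(1+C_P)^{-1}$ as in [1].

The reflected Halpern iteration, restarted after $t_n$ steps, is
$$z^{n,t+1}=\tfrac{t+1}{t+2}\bigl(2T(z^{n,t})-z^{n,t}\bigr)+\tfrac1{t+2}z^{n,0},\qquad z^{n+1,0}=T(z^{n,t_n}).\tag{4}$$
For any $T$ that is firmly nonexpansive in the $P$-norm and has a fixed point, [20, Theorem 2.1] applied to $2T-I$ gives
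$$\|z^{n,t}-T(z^{n,t})\|_P\le\frac{\operatorname{dist}_P(z^{n,0},\operatorname{Fix}T)}{t+1}.\tag{5}$$

The main theorem of [1] takes $t_n=\lceil e/\gamma_P\rceil$ and shows that $\|z^{n,t}-z^\infty\|_P\le2e^{-n}\operatorname{dist}_P(z^{0,0},\mathcal Z^\star)$ for some $z^\infty\in\mathcal Z^\star$. It also shows that $z^\infty\ne0$ if
$$Pz^{0,0}=(1+c^\top x^\circ,\,-c,\,0,\,s^\circ-Ax^\circ),\qquad x^\circ\in[\ell_v,u_v],\quad s^\circ\in[\ell_c,u_c].$$
For that method, "nonzero" cannot be replaced by "conclusive."

**Example 1.** Consider $\min\{x_1-x_2: x_1-x_2\ge0,\ 0\le x_1\le1,\ 1\le x_2\le2\}$, whose optimal solution is $(1,1)$. Take $\sigma=1$, $\mu<1$, and $\eta<1/2$. As suggested in [1], let $x^\circ=(0,1)$ and $s^\circ=0$ be the projections of the origin onto the boxes. Then $Pz^{0,0}=(0,-c,0,1)$ is the last column of $P$, so $z^{0,0}$ has $y=1$ and all other entries zero. At this point $r=(-1,1)$, and both support-function values in $\kappa$ vanish. Hence $z^{0,0}\in\mathcal Z^\star$ and $\tau=\kappa=0$. Under every restart schedule, (4) stays at this point, which provides neither an optimal solution nor a certificate.

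## 3 A Cushioned Homogeneous Self-Dual Formulation

We first describe solutions by their slacks and multipliers (Section 3.1). We then derive a margin from the error bound (Section 3.2), introduce the local constant (Section 3.3), and construct the cushioned inclusion (Section 3.4).

Our estimates use three scaling constants. Let $\beta$ be the larger value of $(1+\sum_j\ell_j^2+\sum_ju_j^2)^{1/2}$ over the two boxes. Let $\omega$ be the minimum of $1$ and all positive finite widths $u_j-\ell_j$. Let
$$L=\max\bigl\{\|P\|_2,\ \|P^{-1}\|_2(1+\|Q\|_2^2)\bigr\}^{1/2}\ge1,$$
and define
$$\chi=4\beta L/\omega,\qquad \Lambda=\chi/\gamma_P.$$
The constant $\chi$ involves no Hoffman-type quantity. For example, $\chi=O(1)$ for an LP in standard form with data of norm at most one and $\mu=\eta=\sigma=1/2$. The definition of $L$ gives
$$\begin{gathered}\|(z,Qz)\|_2\le L\|z\|_P,\qquad \|Pz\|_2\le L\|z\|_P,\\ \|z\|_P\le L\|z\|_2,\qquad \|d-Qz\|_{P^{-1}}\le L\|(z,d)\|_2.\end{gathered}\tag{6}$$

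### 3.1 Slacks and multipliers

Let $G_v$ and $G_c$ be the coefficient matrices of the inequalities (2) for $\mathcal K_v$ and $\mathcal K_c$, and let $k$ be their total number of rows. The row $\tau\ge0$ of $G_v$ has index $0$. A *representation* of a pair $(z,d)\in\mathcal K\times\mathcal K^*$ is a pair $(s,\lambda)\in\mathbb R^k_+\times\mathbb R^k_+$, with $\lambda=(\lambda_v,\lambda_c)$, such that
$$s=(G_vz_v,\ G_cd_c),\qquad d_v=G_v^\top\lambda_v,\qquad z_c=G_c^\top\lambda_c.$$
One exists by Farkas' lemma. The slack $s$ is unique, while the multiplier $\lambda$ need not be. Representations add when pairs are added, and direct substitution gives
$$\langle z,d'\rangle+\langle z',d\rangle=s^\top\lambda'+s'^\top\lambda.\tag{7}$$

A representation of a solution $z\in\mathcal Z^\star$ means one of $(z,Qz)$. The dual-cone formula shows that it satisfies $s_0=\tau$ and $\lambda_0\le\kappa$. For $\delta>0$, define
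$$\mathcal Z_\delta=\{z\in\mathcal Z^\star:\ z\text{ has a representation with }s+\lambda\ge\delta\mathbf 1\}.$$
We call these solutions *strictly complementary with margin $\delta$*. They satisfy $\tau+\kappa\ge\delta$.

**Lemma 1 (Goldman–Tucker partition).** *A strictly complementary solution $z^\circ$ exists. Let $\mathcal B$ be the support of its slack and $\mathcal N$ the complement of $\mathcal B$. Every representation of every solution has $s_{\mathcal N}=0$ and $\lambda_{\mathcal B}=0$.*

*Proof.* Tucker's theorem [12] states that every skew-symmetric matrix $S$ admits $\zeta\ge0$ with $S\zeta\ge0$ and $\zeta+S\zeta>0$. Apply it to
$$S=\begin{bmatrix}J&-J&-W^\top\\-J&J&W^\top\\W&-W&0\end{bmatrix},\qquad W=\begin{bmatrix}G_v\\G_cB\end{bmatrix}.$$
Write $\zeta=(\zeta_1,\zeta_2,\lambda^\circ)$ and $z_v^\circ=\zeta_1-\zeta_2$. Then $Jz_v^\circ=W^\top\lambda^\circ$, $s^\circ:=Wz_v^\circ\ge0$, and $s^\circ+\lambda^\circ>0$. Thus $(s^\circ,\lambda^\circ)$ represents the solution $z^\circ=(z_v^\circ,G_c^\top\lambda_c^\circ)$. For any representation $(s,\lambda)$ of any solution, (7) and skew-symmetry give $s^\top\lambda^\circ+(s^\circ)^\top\lambda=0$. All terms are nonnegative, which proves the claim. ∎

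The LP has an optimal solution exactly when $0\in\mathcal B$. In that case, $\mathcal N$ indexes the bounds that are active at every optimal solution.

**Lemma 2.** *Let $(z,d),(z',d')\in\mathcal K\times\mathcal K^*$, and let $(s,\lambda)$ represent $(z,d)$. Then $(z',d')$ has a representation $(s',\lambda')$ with*
$$\|s-s'\|_2+\|\lambda-\lambda'\|_2\le(4\beta/\omega)\,\|(z,d)-(z',d')\|_2.$$

*Proof.* Put $\vartheta=(1+\sqrt2)\beta/\omega$, and consider one box cone with matrix $G$. Since $\|G\|_2\le\beta+\sqrt2\le\vartheta$, its slack is $\vartheta$-Lipschitz.

Now let $q=(a,y)$ lie in the dual cone. Its multipliers have lower-bound entries $y_j^++m_j$, upper-bound entries $y_j^-+m_j$, and an entry $m_0$ for the row $\tau\ge0$. Here $m$ is any nonnegative vector such that $m_j=0$ for coordinates $j$ without two finite bounds, and
$$m_0+\sum_j(u_j-\ell_j)m_j=b(q):=a+\ell^\top y^+-u^\top y^-.\tag{8}$$
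The map $y\mapsto(y^+,y^-)$ is nonexpansive, so $b$ is $\beta$-Lipschitz.

Let $q'$ be another point of the dual cone. If $b(q')\ge b(q)$, add the difference to $m_0$. Otherwise, multiply $m_0$ and all $m_j$ with $\ell_j<u_j$ by $b(q')/b(q)$. Either way we obtain a multiplier for $q'$ whose distance from the given one is at most
$$\|y-y'\|_2+(\sqrt2/\omega)\,|b(q)-b(q')|\le\vartheta\|q-q'\|_2.$$
Slacks depend on $(z_v,d_c)$ and multipliers on $(d_v,z_c)$. The claim follows because $\sqrt2\vartheta\le4\beta/\omega$. ∎

### 3.2 A margin from the error bound

We need the following dual form of (3).

**Lemma 3.** *If $\langle h,z\rangle=0$ for all $z\in\mathcal Z^\star$, then there is $U\in\mathcal K$ with $QU-h\in\mathcal K^*$ and $\|U\|_P\le C_P\|h\|_{P^{-1}}$.*

*Proof.* Let $\mathcal U=\{U\in\mathcal K:\|U\|_P\le C_P\|h\|_{P^{-1}}\}$. This set is compact, so $Q\mathcal U-\mathcal K^*$ is closed and convex. If it does not contain $h$, some vector $w$ strictly separates $h$ from it. Necessarily $w\in\mathcal K$, and
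$$\langle h,w\rangle>\max_{U\in\mathcal U}\langle U,-Qw\rangle=C_P\|h\|_{P^{-1}}\operatorname{dist}_{P^{-1}}(Qw,\mathcal K^*)\ge\|h\|_{P^{-1}}\operatorname{dist}_P(w,\mathcal Z^\star).$$
The last expression is at least $\langle h,w\rangle$ because $h$ vanishes on $\mathcal Z^\star$. This is a contradiction. ∎

By self-duality, the vector $U$ lies in the same cone as the solutions. A suitable shift turns it into a solution.

**Proposition 1.** *For every $\xi\in\mathbb R_+^k$, there is $z\in\mathcal Z^\star$ with $\|z\|_P\le\Lambda\|\xi\|_2$ that has a representation with $s+\lambda\ge\xi$. In particular,*
$$R:=\operatorname{dist}_P(0,\mathcal Z_1)\le\Lambda\sqrt k.$$
*If $\xi$ is the unit vector of index $0$, one can take $\|z\|_P\le\beta L/\gamma_P$.*

*Proof.* We first construct a pair $(\bar z,\bar d)\in\mathcal K\times\mathcal K^*$ with a representation $(\bar s,\bar\lambda)$ such that
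$$\bar s_{\mathcal N}=0,\quad\bar\lambda_{\mathcal B}=0,\quad\bar s+\bar\lambda\ge\xi,\quad\|(\bar z,\bar d)\|_2\le(4\beta/\omega)\|\xi\|_2.\tag{9}$$
Let $\bar\lambda$ equal $\xi$ on $\mathcal N$ and zero elsewhere. This determines $(\bar d_v,\bar z_c)$, whose norm is at most $(\beta+\sqrt2)\|\bar\lambda\|_2$.

To define $\bar z_v$ and $\bar d_c$, treat each box cone separately. Let $\xi'$ be the corresponding part of $\xi-\bar\lambda$, with entries $\xi'_\tau$, $\xi'_{\ell,j}$, and $\xi'_{u,j}$. Let $t$ be the maximum of $\xi'_\tau$ and of $(\xi'_{\ell,j}+\xi'_{u,j})/(u_j-\ell_j)$ over all intervals of positive finite width. Then $t\le\sqrt2\|\xi'\|_2/\omega$. Define $x$ as follows.

- If coordinate $j$ is free, set $x_j=0$.
- If $\ell_j$ is finite and the upper row is absent or belongs to $\mathcal B$, set $x_j=\ell_jt+\xi'_{\ell,j}$.
- Otherwise, set $x_j=u_jt-\xi'_{u,j}$.

Both rows of an equality belong to $\mathcal N$, so the choice of $t$ gives $G(t,x)\ge\xi'$.

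We check that the slacks on $\mathcal N$ vanish. If $\tau^\circ=0$, then the row $\tau\ge0$ and all rows of bounded intervals belong to $\mathcal N$, so $t=0$ and these slacks are zero. If $\tau^\circ>0$, an interval of positive finite width has at most one row in $\mathcal N$, and the definition of $x_j$ makes that slack zero. The same definition handles equalities and one-sided bounds. Finally, $\|(t,x)\|_2\le\beta t+\|\xi'\|_2$, which proves (9). For the unit vector of index $0$, the construction gives $\|(\bar z,\bar d)\|_2\le\beta$.

Set $h=\bar d-Q\bar z$. For $z'\in\mathcal Z^\star$, identity (7) and Lemma 1 give
$$\langle h,z'\rangle=\langle z',\bar d\rangle+\langle\bar z,Qz'\rangle=0.$$
Take $U$ from Lemma 3 and let $z=\bar z+U$. Then
$$(z,Qz)=(\bar z,\bar d)+(U,\ QU-h)$$
is a sum of two pairs in $\mathcal K\times\mathcal K^*$. Hence $z\in\mathcal Z^\star$, and adding representations gives $s+\lambda\ge\xi$. By (6), $\|z\|_P\le(1+C_P)L\|(\bar z,\bar d)\|_2$, which yields both norm bounds. ∎

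### 3.3 The local constant

Let $G_{v,\mathcal N}$ and $G_{c,\mathcal N}$ consist of the rows indexed by $\mathcal N$, and define
$$\mathcal V=\ker G_{v,\mathcal N}\times\operatorname{range}G_{c,\mathcal N}^\top.$$
A pair having a representation with $s_{\mathcal N}=0$ and $\lambda_{\mathcal B}=0$ lies in $\mathcal V\times\mathcal V^\perp$. Let the columns of $Y$ form a $P$-orthonormal basis of $\mathcal V$. Define $C_\star$ as the reciprocal of the smallest positive singular value of $Y^\top QY$, and set $C_\star=0$ if that matrix vanishes.

**Lemma 4.** *We have $C_\star\le C_P$. If $(w,d)\in\mathcal V\times\mathcal V^\perp$ and $\Pi^P_{\mathcal Z^\star}(w)$ is strictly complementary, then*
$$\operatorname{dist}_P(w,\mathcal Z^\star)\le C_\star\|d-Qw\|_{P^{-1}}.$$

*Proof.* Let $\mathcal V_0=\{z\in\mathcal V:Qz\in\mathcal V^\perp\}$. This subspace contains $\mathcal Z^\star$ by Lemma 1. For $w=Ya$, we have $\operatorname{dist}_{P^{-1}}(Qw,\mathcal V^\perp)=\|Y^\top QYa\|_2$. Thus $C_\star$ is the least nonnegative constant with
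$$\operatorname{dist}_P(w,\mathcal V_0)\le C_\star\operatorname{dist}_{P^{-1}}(Qw,\mathcal V^\perp)\qquad\text{for all }w\in\mathcal V.\tag{10}$$

Let $z$ be strictly complementary. Adding a small element of $\mathcal V\times\mathcal V^\perp$ to $(z,Qz)$ requires changing only the positive entries $s_{\mathcal B}$ and $\lambda_{\mathcal N}$, and only slightly. The pair therefore stays in $\mathcal K\times\mathcal K^*$. This has two consequences.

First, $\mathcal Z^\star$ and $\mathcal V_0$ coincide near $z$. A strictly complementary projection onto $\mathcal Z^\star$ is therefore also the projection onto $\mathcal V_0$, and (10) gives the second claim.

Second, for $w\in\mathcal V$ and small $t>0$, we may apply (3) to $z+tw$. This gives
$$t\operatorname{dist}_P(w,\mathcal V_0)\le\operatorname{dist}_P(z+tw,\mathcal Z^\star)\le C_P\,t\operatorname{dist}_{P^{-1}}(Qw,\mathcal V^\perp),$$
so $C_\star\le C_P$. ∎

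**Example 2.** For small $\theta>0$, consider $\min\{0: x_1+\theta x_2\ge1,\ -\theta x_1\ge0,\ x\ge0\}$ with $\mu=\eta=\sigma=1/2$. Then $\chi=O(1)$ and
$$\mathcal Z^\star=\{z: x_1=y_1=\alpha=0,\ 0\le\tau\le\theta x_2,\ y_2\ge0\}.$$
If $w\in\mathcal K$ and $Qw$ is within $\varrho$ of $\mathcal K^*$, then $x_1$, $y_1$, $|\alpha|$, and $(\tau-\theta x_2)^+$ are all $O(\varrho/\theta)$. The point with $\tau=x_1=1$ and all other entries zero has residual $O(\theta)$ and distance $\Omega(1)$ from $\mathcal Z^\star$. Hence the best $C_P$ is $\Theta(1/\theta)$.

The same point has distance $\Omega(1/\theta)$ from every solution with $\tau\ge1$. Imposing $\tau\ge1$ therefore raises the error-bound constant to $\Omega(C_P^2)$. In contrast, $\mathcal V$ is the span of $\mathcal Z^\star$, so $C_\star=0$.

### 3.4 Solution characterization

For $\delta\ge0$, define the cushioned indicators
$$g_v=\iota_{\mathcal K_v}+\tfrac12\|(\delta\mathbf 1-G_v\,\cdot)^+\|_2^2,\qquad g_c=\iota_{\mathcal K_c}+\tfrac12\|(\delta\mathbf 1-G_c\,\cdot)^+\|_2^2.$$
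Let $\Psi_\delta(z)=g_v(z_v)+g_c^*(-z_c)$, where $g_c^*$ is the convex conjugate. Note that $\Psi_0=\iota_{\mathcal K}$.

The inclusion $-d\in\partial\Psi_\delta(z)$ means that $-d_v\in\partial g_v(z_v)$ and $-z_c\in\partial g_c(d_c)$. By the formula for the normal cone of a polyhedron, this holds exactly when $(z,d)\in\mathcal K\times\mathcal K^*$ has a representation with
$$\lambda_i\ge(\delta-s_i)^+\ \text{ for all }i,\quad\text{with equality whenever }s_i>0.\tag{11}$$

**Proposition 2.** *For every $\delta>0$, the solution set of $0\in Qz+\partial\Psi_\delta(z)$ is $\mathcal Z_\delta$, and it is nonempty.*

*Proof.* If $z$ solves the inclusion, then $(z,Qz)\in\mathcal K\times\mathcal K^*$, and (11) gives $s+\lambda\ge\delta\mathbf 1$. Conversely, a point of $\mathcal Z_\delta$ has a representation with $s+\lambda\ge\delta\mathbf 1$ and, by (7), $s^\top\lambda=0$. Each index therefore has $s_i\ge\delta$ and $\lambda_i=0$, or $s_i=0$ and $\lambda_i\ge\delta$. Both cases satisfy (11). Nonemptiness follows from Lemma 1 by scaling. ∎

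## 4 Halpern PDHG for the Cushioned Formulation

We define the operator (Section 4.1), analyze the restart scheme (Section 4.2), and prove the main theorem (Section 4.3). Section 4.4 treats the variant that enforces only conclusiveness.

### 4.1 The cushioned PDHG operator

Define
$$T_\delta=(P+Q+\partial\Psi_\delta)^{-1}P.$$
Since $Q+\partial\Psi_\delta$ is maximal monotone, $T_\delta$ is well defined and firmly nonexpansive in the $P$-norm. Moreover, $T_0=T$, and $\operatorname{Fix}T_\delta=\mathcal Z_\delta$ for $\delta>0$.

**Computing the step.** Let $w=T_\delta(z)$ and $d=Qw+P(w-z)$, so that $-d\in\partial\Psi_\delta(w)$. The two blocks of this inclusion can be solved in order:
$$\begin{aligned}\sigma Bz_v-z_c&\in\sigma d_c+\partial g_c(d_c),\qquad w_c=z_c+\sigma(d_c-Bz_v),\\ Mz_v+B^\top(2w_c-z_c)&\in(M+J)w_v+\partial g_v(w_v).\end{aligned}$$
This takes one product with $A$ and one with $A^\top$.

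The scalar reduction of [1, Section 4.2] extends to both inclusions. We describe the second, since the first has the same form with $c=0$ and $\mu=\eta=1/\sigma$. Call its left-hand side $(a_0,a)$ and drop the subscript $v$ from the bounds. For fixed $\tau\ge0$, let $x_j(\tau)$ be the root of the strictly increasing piecewise-affine function
$$F_j(x_j)=\eta^{-1}x_j+c_j\tau-a_j-(\delta-x_j+\ell_j\tau)^++(\delta-u_j\tau+x_j)^+,$$
clipped to $[\ell_j\tau,u_j\tau]$. At $x_j=x_j(\tau)$, the corresponding multipliers are
$$\lambda_{\ell,j}=(\delta-x_j+\ell_j\tau)^++F_j(x_j)^+,\qquad\lambda_{u,j}=(\delta-u_j\tau+x_j)^++F_j(x_j)^-.$$
It remains to solve $\tau\ge0$, $\psi(\tau)\ge0$, $\tau\psi(\tau)=0$, where
$$\psi(\tau)=\mu^{-1}\tau-c^\top x(\tau)-a_0-(\delta-\tau)^++\sum_j(\ell_j\lambda_{\ell,j}-u_j\lambda_{u,j}).$$
This function is continuous and piecewise affine. Since $(a_0+\psi(\tau),a)\in(M+J+\partial g_v)(\tau,x(\tau))$, strong monotonicity shows that its slopes are at least $\mu^{-1}$. The safeguarded Newton routine of [1] therefore applies.

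**Proposition 3.** *The family $\{T_\delta\}_{\delta>0}$ has the following properties, with $\Gamma=\Lambda^2$.*

- **(A1)** *The fixed-point sets satisfy $\emptyset\ne\mathcal Z_\delta=\delta\mathcal Z_1$ and $\mathcal Z_\delta+\mathcal Z^\star\subseteq\mathcal Z_\delta\subseteq\mathcal Z^\star$.*
- **(A2)** *If $w=T_\delta(z)$, $\varrho=\|z-w\|_P$, and $\hat w=\Pi^P_{\mathcal Z^\star}(w)$, then*
$$\|w-\hat w\|_P\le C_P\varrho,\qquad\operatorname{dist}_P(w,\mathcal Z_\delta)\le(C_P+\Gamma)\varrho,$$
*and $\hat w\in\mathcal Z_{\delta'}$ whenever $0<\delta'\le\delta-\Lambda\varrho$.*

*Proof.* Property (A1) follows from Proposition 2 and the additivity of representations.

For (A2), let $d=Qw+P(w-z)$. By (11), the pair $(w,d)$ lies in $\mathcal K\times\mathcal K^*$ and has a representation with $s+\lambda\ge\delta\mathbf 1$. Since $\|d-Qw\|_{P^{-1}}=\varrho$, inequality (3) gives the first bound. By (6),
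$$\|(w,d)-(\hat w,Q\hat w)\|_2\le L(C_P+1)\varrho=L\varrho/\gamma_P.\tag{12}$$
Lemma 2 now provides a representation $(\hat s,\hat\lambda)$ of $\hat w$ whose deficit $\xi=(\delta\mathbf 1-\hat s-\hat\lambda)^+$ satisfies $\|\xi\|_2\le\Lambda\varrho$. This proves the last claim. Adding to $\hat w$ the solution that Proposition 1 associates with $\xi$ gives a point of $\mathcal Z_\delta$ within $\Lambda^2\varrho$ of $\hat w$. ∎

### 4.2 Restarting with a shrinking cushion

With a fixed $\delta$, property (A2) gives only a rate governed by $\Lambda^2$. We instead let $\delta$ decrease more slowly than the residual. Eventually each decrease exceeds the margin lost in projecting onto $\mathcal Z^\star$. From then on, the nearest HSD solution to the anchor is itself a fixed point of the current operator.

> **Algorithm 1.** *Input:* any point $z^{0,0}$, a floor $\delta_\infty\in\{0,1\}$, and a family $\{T_\delta\}$.
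>
> 1. Set $\delta_n=\delta_\infty+e^{-n/2}$, $E=\max\{1,\|z^{0,0}-T_{\delta_0}(z^{0,0})\|_P\}$, and $\epsilon_n=Ee^{-n}$.
> 2. For $n=0,1,\dots$, run (4) with the operator $T_{\delta_n}$. Let $t_n$ be the first $t\ge0$ with $\|z^{n,t}-T_{\delta_n}(z^{n,t})\|_P\le\epsilon_n$.

Outer iteration $n$ uses $t_n+1$ operator evaluations, and $t_0=0$.

**Lemma 5.** *Let $\{T_\delta\}$ be any family of $P$-firmly nonexpansive maps whose fixed-point sets $\mathcal Z_\delta$ satisfy (A1) and (A2) for some $\Lambda\ge1$ and $\Gamma\ge0$. Put*
$$\begin{gathered}n_0=\lceil2\log(9\Lambda E)\rceil,\qquad R=\operatorname{dist}_P(0,\mathcal Z_1),\\ D_n=\operatorname{dist}_P(z^{n,0},\mathcal Z_{\delta_n}),\qquad\hat z^n=\Pi^P_{\mathcal Z^\star}(z^{n,0}).\end{gathered}$$
*Then Algorithm 1 converges to some $z^\infty\in\mathcal Z^\star$, and the following hold.*

*(a) We have $t_n\le D_n/\epsilon_n$. For $\bar z\in\mathcal Z_{\delta_n}$, all iterates from $z^{n,0}$ onward lie within $\|z^{n,0}-\bar z\|_P$ of $\bar z$. Consequently, $\|z^{n,t}-z^\infty\|_P\le2D_n$.*

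*(b) For $n\ge1$, we have $\|z^{n,0}-\hat z^n\|_P\le C_P\epsilon_{n-1}$ and $D_n\le C_P\epsilon_{n-1}+\min\{\Gamma\epsilon_{n-1},R\delta_n\}$.*

*(c) For $n\ge n_0$, we have $\hat z^n\in\mathcal Z_{\delta'}$ for some $\delta'>\delta_n+\Lambda\epsilon_{n-1}$. Consequently, $D_n=\operatorname{dist}_P(z^{n,0},\mathcal Z^\star)$.*

*Proof.* By (A1), the sets $\mathcal Z_\delta$ grow as $\delta$ decreases. Indeed, for $z\in\mathcal Z_\delta$ and $\delta'\le\delta$,
$$z=(\delta'/\delta)z+(1-\delta'/\delta)z\in\mathcal Z_{\delta'}+\mathcal Z^\star.$$

The bound on $t_n$ follows from (5). A point $\bar z\in\mathcal Z_{\delta_n}$ is fixed by every operator used from outer iteration $n$ onward. These operators and their reflections are nonexpansive, so induction in (4) keeps the iterates in the stated ball about $\bar z$.

For (b), apply (A2) to the evaluation that produces $z^{n,0}$, which has $\delta=\delta_{n-1}$ and $\varrho\le\epsilon_{n-1}$. This gives the first bound and the bound involving $\Gamma$. The bound involving $R$ follows from $\hat z^n+\mathcal Z_{\delta_n}\subseteq\mathcal Z_{\delta_n}$.

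In particular, $D_n\to0$. The iterates from $z^{n,0}$ onward lie in a ball of radius $D_n$ centered in $\mathcal Z^\star$. They therefore converge to a point of $\mathcal Z^\star$, and (a) follows.

For $n\ge n_0$, we have $9\Lambda E\le e^{n/2}$, so
$$2\Lambda\epsilon_{n-1}\le\tfrac{2e}9e^{-n/2}<(\sqrt e-1)e^{-n/2}=\delta_{n-1}-\delta_n.$$
Part (c) now follows from (A2) with $\delta'=\delta_{n-1}-\Lambda\epsilon_{n-1}$. ∎

### 4.3 Convergence to a strictly complementary solution

**Theorem 1.** *Consider any LP (1) and any starting point. Run Algorithm 1 with the cushioned operators and $\delta_\infty=1$. Let $\Lambda=\chi/\gamma_P$ and $n_0=\lceil2\log(9\Lambda E)\rceil$.*

*(i) The iterates converge to a point $z^\infty\in\mathcal Z_1$. Thus $z^\infty$ is strictly complementary and $\tau^\infty+\kappa^\infty\ge1$. Moreover, $\|z^\infty\|_P\le\|z^{0,0}\|_P+4R$.*

*(ii) Outer iterations $0,\dots,n_0$ use at most $3(n_0+1)\Lambda^2$ evaluations in total. For every $n\ge n_0$, the representation (11) from the last evaluation of outer iteration $n$ has $\operatorname{supp}s=\mathcal B$ and $\operatorname{supp}\lambda=\mathcal N$.*

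*(iii) For every $n>n_0$ and $0\le t\le t_n$,*
$$t_n\le eC_\star\qquad\text{and}\qquad\|z^{n,t}-z^\infty\|_P\le2C_\star Ee^{1-n}.$$

*Proof.* (i) Since $\delta_n\ge1$, we have $\operatorname{dist}_P(z^{n,0},\mathcal Z_1)\le D_n\to0$. The fixed-point set $\mathcal Z_1$ is closed, so it contains $z^\infty$. For the norm bound, apply Lemma 5(a) with $n=0$ to a point $\bar z\in\mathcal Z_2$ of norm $2R$.

(ii) Since $\Lambda\ge4/\gamma_P\ge4$, parts (a) and (b) of Lemma 5 give
$$t_n+1\le1+eC_P+e\Lambda^2\le3\Lambda^2.$$

Now let $n\ge n_0$, $w=z^{n+1,0}$, and $d=Qw+P(w-z^{n,t_n})$. Let $(s,\lambda)$ represent $(w,d)$ and satisfy (11) with $\delta=\delta_n$. Because $\hat z^n\in\mathcal Z_{\delta_n}$, Lemma 5 gives $\|w-\hat z^n\|_P\le C_P\epsilon_{n-1}$. As in (12),
$$\|(w,d)-(\hat z^n,Q\hat z^n)\|_2\le L\epsilon_{n-1}/\gamma_P.$$
By Lemmas 1 and 5(c), $\hat z^n$ has a representation whose slacks on $\mathcal B$ and multipliers on $\mathcal N$ all exceed $\delta_n+\Lambda\epsilon_{n-1}$. Lemma 2 then gives a second representation $(s,\lambda')$ of $(w,d)$ with
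$$s_i>\delta_n\quad(i\in\mathcal B),\qquad\lambda'_i>\delta_n\quad(i\in\mathcal N).$$
By (11), $\lambda_{\mathcal B}=0$, and $s_i\lambda_i\le\delta_ns_i$ for all $i$. Identity (7) therefore yields
$$\sum_{i\in\mathcal N}s_i\lambda_i'\le s^\top\lambda'=\langle w,d\rangle=s^\top\lambda\le\delta_n\sum_{i\in\mathcal N}s_i.$$
This forces $s_{\mathcal N}=0$. Then (11) gives $\lambda_i\ge\delta_n$ for $i\in\mathcal N$.

(iii) Let $n>n_0$. By (ii), the evaluation that produces $z^{n,0}$ gives a pair $(z^{n,0},d)\in\mathcal V\times\mathcal V^\perp$ with $\|d-Qz^{n,0}\|_{P^{-1}}\le\epsilon_{n-1}$. By Lemma 5(c), $\hat z^n$ is strictly complementary and $D_n=\operatorname{dist}_P(z^{n,0},\mathcal Z^\star)$. Lemma 4 gives $D_n\le C_\star\epsilon_{n-1}$, and Lemma 5(a) completes the proof. ∎

Since $C_\star\le C_P<1/\gamma_P$, the restart length in (iii) is always below the length $\lceil e/\gamma_P\rceil$ prescribed in [1]. In Example 2, $C_\star=0$ and the method converges in finitely many steps.

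The largest ratio of margin to norm over all strictly complementary solutions is $1/R$. By (i), a run started at the origin attains at least $1/(4R)$.

**Corollary 1.** *Let $z^{0,0}=0$ and $\varepsilon\in(0,1)$. After*
$$O\bigl(\Lambda^2\log(k\Lambda)+(1+C_\star)\log(1/\varepsilon)\bigr)$$
*evaluations, with an absolute implied constant, every iterate $z$ has the following property. If the LP has an optimal solution, then $\tau\ge1/2$ and $\|z/\tau-z^\infty/\tau^\infty\|_P\le\varepsilon$, where $z^\infty/\tau^\infty$ encodes a strictly complementary optimal pair. Otherwise, $\|z-z^\infty\|_P\le\varepsilon$, where $z^\infty$ encodes an infeasibility certificate and $\kappa^\infty\ge1$.*

*Proof.* By (5) with $t=0$ and Proposition 1, $E\le2\Lambda\sqrt k$. Let $\Delta=\|z-z^\infty\|_P$. If $\tau^\infty\ge1$ and $L\Delta\le1/2$, then $\tau\ge1/2$ and
$$\|z/\tau-z^\infty/\tau^\infty\|_P\le2(1+4LR)\Delta.$$
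Since $L,C_\star\le\Lambda$ and $R\le\Lambda\sqrt k$, Theorem 1(iii) shows that $O(\log(k\Lambda/\varepsilon))$ outer iterations suffice in both cases. Parts (ii) and (iii) bound their total length. ∎

### 4.4 Conclusive solutions with a smaller overhead

If strict complementarity is not required, it suffices to act on the row $\tau\ge0$. Let $f\in\mathcal K^*$ be the coordinate vector of $\tau$, and define one family for each outcome:
$$T^{\mathrm o}_\delta=\bigl(P+Q+N_{\mathcal K\cap\{\tau\ge\delta\}}\bigr)^{-1}P,\qquad T^{\mathrm c}_\delta(z)=T(z+\delta P^{-1}f).$$
Both are firmly nonexpansive and cost the same as $T$. In the scalar subproblem for $T$, the first replaces $\tau\ge0$ by $\tau\ge\delta$, and the second replaces $\psi$ by $\psi-\delta$.

On $\mathcal K\times\mathcal K^*$, let $\phi^{\mathrm o}(z,d)=\tau$ and $\phi^{\mathrm c}(z,d)=b(d_v)$, with $b$ from (8). Thus $\phi^{\mathrm c}(z,d)\ge\delta$ means $d-\delta f\in\mathcal K^*$, and $\phi^{\mathrm c}(z,Qz)\le\kappa$ on $\mathcal Z^\star$. For $\bullet\in\{\mathrm o,\mathrm c\}$, set
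$$\mathcal Z_\delta^\bullet=\{z\in\mathcal Z^\star:\phi^\bullet(z,Qz)\ge\delta\},\qquad\Lambda^{\mathrm o}=\frac{\max\{1,\|f\|_{P^{-1}}\}}{\gamma_P},\qquad\Lambda^{\mathrm c}=\frac{\beta L}{\gamma_P}.$$

From now on, let $\bullet=\mathrm o$ if the LP has an optimal solution, and $\bullet=\mathrm c$ otherwise. The sets of the other family are empty. Proposition 1 gives
$$R^\bullet:=\operatorname{dist}_P(0,\mathcal Z_1^\bullet)\le\beta L/\gamma_P.$$
Let $H$ be a Hoffman constant of the normalized system, in the sense that
$$\operatorname{dist}_P(w,\mathcal Z_1^\bullet)\le H\|d-Qw\|_{P^{-1}}\quad\text{for all }(w,d)\in\mathcal K\times\mathcal K^*\text{ with }\phi^\bullet(w,d)\ge1.\tag{13}$$

**Theorem 2.** *Run Algorithm 1 with $\delta_\infty=0$ for both families in parallel, from any starting point. Only run $\bullet$ completes infinitely many outer iterations. For this run, let $n_0=\lceil2\log(9\Lambda^\bullet E)\rceil$.*

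*(i) The iterates converge to $z^\infty\in\mathcal Z^\star$ with $\tau^\infty+\kappa^\infty\ge1/(15\Lambda^\bullet E)$. For $n\ge n_0$, we have $\|z^{n,t}-z^\infty\|_P\le2C_PEe^{1-n}$.*

*(ii) For every $n$, the first $n$ outer iterations use at most*
$$n(1+eC_P)+\min\bigl\{23\,\Lambda^\bullet R^\bullet,\ \ e\,n_0\,(H-C_P)^+\bigr\}$$
*evaluations. The second term is at most $23\beta^2L^2/\gamma_P^2$.*

*Proof.* Consider either family, omitting its superscript. Let $w=T_\delta(z)$, $d=Qw+P(w-z)$, and $\varrho=\|z-w\|_P$. Then $(w,d)\in\mathcal K\times\mathcal K^*$ and $\phi(w,d)\ge\delta$. For $T^{\mathrm c}_\delta$, this follows from $\delta f-d\in N_{\mathcal K}(w)$. For $T^{\mathrm o}_\delta$, it holds because $\mathcal K\cap\{\tau\ge\delta\}$ is closed under adding elements of $\mathcal K$, so its normal cones lie in $-\mathcal K^*$.

In particular, every fixed point lies in $\mathcal Z_\delta$. Conversely, a point $z\in\mathcal Z^{\mathrm o}_\delta$ is fixed because $-Qz\in N_{\mathcal K}(z)$. A point $z\in\mathcal Z^{\mathrm c}_\delta$ is fixed because $0\le\langle z,Qz-\delta f\rangle=-\delta\tau\le0$.

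Let $\hat w=\Pi^P_{\mathcal Z^\star}(w)$. By (3), $\|w-\hat w\|_P\le C_P\varrho$, so (12) holds. The Cauchy–Schwarz inequality for $\phi^{\mathrm o}$, and the $\beta$-Lipschitz continuity of $b$ for $\phi^{\mathrm c}$, give
$$\phi(\hat w,Q\hat w)\ge\delta-\Lambda\varrho.$$
For the family whose fixed-point sets are empty, the left-hand side is zero. That run therefore cannot complete an outer iteration with $\Lambda\epsilon_n<\delta_n$.

For family $\bullet$, property (A1) holds because $\phi^\bullet$ is nonnegative, concave, and positively homogeneous. The estimates above and (13), scaled by $\delta$, give (A2) with $\Gamma=(H-C_P)^+$. Lemma 5 therefore applies and gives the convergence claims in (i).

Lemma 5 also gives $\|z^\infty-\hat z^{n_0}\|_P\le C_P\epsilon_{n_0-1}$. The value of $\phi^\bullet$ thus differs by at most $\Lambda^\bullet\epsilon_{n_0-1}$ between these two solutions. By Lemma 5(c),
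$$\tau^\infty+\kappa^\infty\ge\phi^\bullet(z^\infty,Qz^\infty)\ge\delta_{n_0}\ge\frac1{9\sqrt e\,\Lambda^\bullet E}\ge\frac1{15\Lambda^\bullet E}.$$

For (ii), Lemma 5 gives $t_n\le eC_P$ for $n\ge n_0$, and
$$t_n\le eC_P+\min\{e\Gamma,\ R^\bullet e^{n/2}/E\}\qquad\text{for }1\le n<n_0.$$
The bound follows because $\sum_{n<n_0}e^{n/2}\le9\Lambda^\bullet E/(1-e^{-1/2})\le23\Lambda^\bullet E$. The final claim holds because $\Lambda^\bullet$ and $R^\bullet$ are both at most $\beta L/\gamma_P$. ∎

The system in (13) differs from the HSD system only in its right-hand side. If $C_P$ is a Hoffman constant in the classical sense, valid for all right-hand sides, we may take $H=C_P$. The overhead is then zero, and Lemma 5(b) extends the error estimate in (i) to all $n\ge1$. In that case we obtain the rate of [1] with a conclusive limit, at the cost of a second run.

## 5 A Lower Bound

The analysis in [1] uses two facts: $T$ is the proximal operator of a skew-symmetric conic system, and (3) holds. For $\bullet=\mathrm o$, our bound $23\Lambda^{\mathrm o}R^{\mathrm o}$ uses only these facts, the inclusion $f\in\mathcal K^*$, and the existence of a solution with $\tau>0$. We now show that this bound cannot be improved under those hypotheses.

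Let $P=I$, let $\mathcal K$ be a nonnegative orthant, and let $Q$ be any skew-symmetric matrix. A *span method* generates points
$$z^j\in\mathcal L_j:=\operatorname{span}\{f,\ T(z^0),\dots,T(z^{j-1})\},$$
with arbitrary coefficients. This is the model of [21], and our proof uses the classical device of revealing one coordinate per step [22]. The model includes iteration (4) started at $f$. It also includes both runs of Theorem 2 started at the origin, because $T_\delta^{\mathrm o}(z)=T(z+\theta f)$ for some $\theta\ge0$.

**Theorem 3.** *For every even $N\ge2$ and every $\nu\in[\sqrt{2/N},1]$, there is such a system that satisfies (3) with $C_P=4\sqrt N/\nu$, has $R^{\mathrm o}=\sqrt{1+N\nu^2}$, and has the following property. For every span method and every $j\le R^{\mathrm o}/(13\gamma_P)$,*
$$\|z^j-z^\star\|_2\ge\tau^\star\qquad\text{for all }z^\star\in\mathcal Z^\star.$$

*Proof.* Let $z=(\tau,x,y)\in\mathbb R\times\mathbb R^N\times\mathbb R^N$, and define
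$$Qz=\bigl(\nu\mathbf 1^\top y,\ -y,\ x-\nu\tau\mathbf 1+2Sy\bigr),\qquad(Sy)_i=\sum_{l<i}y_l-\sum_{l>i}y_l.$$
Both $S$ and $Q$ are skew-symmetric. The solution set is $\mathcal Z^\star=\{\tau\ge0,\ x\ge\nu\tau\mathbf 1,\ y=0\}$, which gives the stated value of $R^{\mathrm o}$.

To verify (3), let $w=(\tau,x,y)\ge0$ and $\varrho=\|(Qw)^-\|_2$. Then $\|y\|_2\le\varrho$ and
$$\nu\tau-x_i\le\varrho+2\|y\|_1\le(1+2\sqrt N)\varrho\qquad\text{for all }i.$$
Set $y$ to zero and replace $\tau$ by $\min\{\tau,\min_ix_i/\nu\}$. This produces a solution within $4\sqrt N\varrho/\nu$ of $w$.

Next, suppose that the $x$- and $y$-coordinates of $z$ vanish at all indices greater than $j$. Write $w=T(z)=(\tau,x,y)$, so that $0\le w\perp w-z+Qw\ge0$. For $i>j$, the condition for $x_i$ reads $0\le x_i\perp x_i-y_i\ge0$, which forces $x_i=y_i$. The condition for $y_i$ becomes
$$0\le y_i\ \perp\ q_i:=2y_i-\nu\tau+2(Sy)_i\ge0.$$
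For $i\ge j+2$, we have $q_i=q_{i-1}+4y_i\ge4y_i$. Complementarity then gives $y_i=0$, and hence $x_i=0$. By induction, every point of $\mathcal L_j$ has $x_i=y_i=0$ for all $i>j$.

If $j\le N/2$, every solution $z^\star$ therefore satisfies
$$\|z^j-z^\star\|_2^2\ge\sum_{i>j}(x_i^\star)^2\ge\tfrac N2\nu^2(\tau^\star)^2\ge(\tau^\star)^2.$$
Finally, $R^{\mathrm o}/\gamma_P\le\nu\sqrt{3N/2}\cdot5\sqrt N/\nu\le13N/2$, so the stated range of $j$ is covered. ∎

On these systems, Theorem 2 has overhead at most $23R^{\mathrm o}/\gamma_P$. Theorem 3 shows that more than $R^{\mathrm o}/(13\gamma_P)$ evaluations are needed to approximate any solution with an error below its own scale $\tau^\star$. For $\nu=1$, both quantities are $\Theta(\gamma_P^{-2})$.

The operator in Theorem 3 is an exact proximal operator of a general skew-symmetric system. It is not the PDHG operator of an LP. The theorem therefore limits what can be deduced from the proximal structure and (3), and it does not rule out gains from further LP structure.

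## 6 Conclusion

The restarted Halpern method of [1] can converge to an HSD solution that does not resolve the LP. Cushioning the box cones removes this failure and preserves the structure of each PDHG step. Shrinking the cushion more slowly than the residual yields a strictly complementary limit, an identification time controlled by $\gamma_P$ and the scaling of the data, and a final rate governed by one singular value. For conclusiveness alone, the additive overhead is optimal up to an absolute constant in the proximal-operator model.

Two questions remain open. The first is whether LP structure permits a conclusive solution in $\widetilde O(1/\gamma_P)$ iterations when $C_P$ is the smallest constant in (3). The second is whether the guarantees survive inexact root finding and adaptive primal weights.
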